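# A Short Proof of Continuized Nesterov Acceleration for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermant, Aujol, Dossal, Huang and Rondepierre (2025) proved two main convergence results for the continuized Nesterov algorithm. The first gains a factor of up to $\sqrt2$ in the rate for strongly quasar-convex functions. The second gives acceleration when the minimizers form a convex set with $C^2$ boundary. Their proofs use two Itô formulas, a stopping theorem, derivatives of the projection and two separate Lyapunov analyses. We derive both results, with the same parameters, from one elementary inequality and one integration by parts. The main idea is to replace the projection in the Lyapunov function by a maximum over all minimizers, chosen so that a gradient step shifts every term of the maximum by the same amount. The argument needs neither convexity nor regularity of the set of minimizers, and it extends the $\sqrt2$ factor to non-unique minimizers.

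**Keywords:** Non-Convex Optimization, Nesterov Momentum, Continuized Algorithms, Quasar-Convexity, Lyapunov Functions

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and attain its minimum. This paper concerns first-order methods for the problem

$$f^*:=\min_{x\in\mathbb R^d}f(x).\tag{P}$$

If $f$ is $L$-smooth and $\mu$-strongly convex, Nesterov momentum improves the linear rate of gradient descent from $\mu/L$ to $\sqrt{\mu/L}$ (Nesterov, 2018). Strong quasar-convexity keeps the convexity inequality only between the current point and the minimizer. A square-root rate is still possible in this class, using a line search (Hinder et al., 2020) or random momentum coefficients.

### 1.1 Continuized Nesterov in the Non-Convex Setting

The continuized method of Even et al. (2021) mixes two variables through a linear ODE and takes gradient steps at the times of a Poisson process. Wang and Wibisono (2023) showed that it reaches the rate $\tau\sqrt{\mu/L}$ on $(\tau,\mu)$-strongly quasar-convex functions. Hermant et al. (2025) allowed stochastic gradients and improved this result in two directions.

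**(i) A better constant.** Their Theorems 10 and 11 multiply the rate by $(1-\varepsilon)\sqrt{2/(2-\tau)}$. Following Aujol et al. (2022), they add a negative quadratic term to the Lyapunov function.

**(ii) Several minimizers.** Their Theorem 20 replaces the minimizer by the projection onto the set of minimizers, as in the strong aiming condition of Gupta and Wojtowytsch (2025). This set is assumed convex with $C^2$ boundary.

The discrete result of Gupta and Wojtowytsch (2025) requires an affine set of minimizers and a bound on negative curvature. Tyurin et al. (2026, Table 50) report a result for curved sets, under weak convexity and local initialization.

### 1.2 Cost of the Existing Proofs and Contributions

The proof of (i) uses an Itô formula for Poisson-driven equations and a stopping theorem. It then checks the signs of five coefficients, one of which leads to a quadratic inequality. The proof of (ii) is a second analysis, with a non-smooth Itô formula and a study of the directional derivatives of the projection. Since the projection moves at each gradient step, three error terms must also be absorbed, which lowers the rate. Later continuized analyses also rely on stochastic calculus (Hermant, 2026; Kuruzov et al., 2026), and we know of no other proof of (i) or (ii).

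**Contributions.** (i) We introduce a Lyapunov function that covers both results in one computation (Lemma 7). The projection is never differentiated and creates no error term. Each theorem then follows by substituting its parameters.

(ii) We replace both Itô formulas and the stopping theorem by an integration by parts against the exponential law (Proposition 2).

(iii) The same proof gives stronger statements. It drops the assumptions on the set of minimizers, removes the loss in the rate of Theorem 20 of Hermant et al. (2025), and answers the question in their Remark 21.

No result from the works above is used without proof.

## 2 Assumptions and Notations

The set $\mathcal X^*:=\arg\min f$ is non-empty and closed. We write $\kappa:=\mu/L$ and

$$F(x):=f(x)-f^*,\qquad \ell_p(x):=\tfrac12\|x-p\|^2,\qquad D(x):=\min_{p\in\mathcal X^*}\ell_p(x)=\tfrac12\operatorname{dist}(x,\mathcal X^*)^2.$$

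A point $\pi\in\mathcal X^*$ is a *nearest minimizer* to $x$ if $\ell_\pi(x)=D(x)$. The three assumptions below hold throughout the paper.

### 2.1 Geometrical Assumptions

**Assumption 1 ($L$-smooth).** For some $L>0$ and all $x,y\in\mathbb R^d$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

Equivalently, $\frac L2\|\cdot\|^2-f$ is convex. In particular, $f$ is locally Lipschitz.

**Assumption 2 (SQC$'_{\tau,\mu}$).** There are $\tau\in(0,1]$ and $\mu>0$ such that, for every $x$ and every nearest minimizer $\pi$ to $x$,
$$\langle\nabla f(x),x-\pi\rangle\ge\tau\big(F(x)+\mu D(x)\big).$$

This contains both settings of Hermant et al. (2025). The first is strong quasar-convexity, which asks that $\langle\nabla f(x),x-x^*\rangle\ge\tau(F(x)+\mu\ell_{x^*}(x))$ for a fixed minimizer $x^*$. Taking $x\in\mathcal X^*$ forces $x=x^*$, so this is Assumption 2 with $\mathcal X^*$ a singleton. The second is Assumption 2 with $\tau=1$ and $\mathcal X^*$ convex with $C^2$ boundary. Appendix A gives an example where $\mathcal X^*$ is not convex.

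We need the following growth bound, due to Hinder et al. (2020, Corollary 1) when the minimizer is unique.

**Lemma 1.** *We have $F\ge cD$ with $c:=\tau\mu/(2-\tau)$.*

**Proof.** Let $\pi$ be a nearest minimizer to $x$. By the triangle inequality, it is also nearest to $\pi+r(x-\pi)$ for $r\in[0,1]$. Set $\psi(r):=F(\pi+r(x-\pi))-cr^2D(x)$. Since $\tau\mu-2c=-\tau c$, Assumption 2 gives $r\psi'(r)\ge\tau\psi(r)$. Thus $r^{-\tau}\psi(r)$ is non-decreasing on $(0,1]$. It tends to $0$ as $r\to0$, because $\nabla f(\pi)=0$ gives $\psi(r)=o(r)$. Hence $\psi(1)\ge0$. ∎

### 2.2 Stochastic Gradients

**Assumption 3 (SGC$_\rho$).** The measurable estimator $\nabla f(x,\xi)$, with $\xi\sim\mathcal P$, satisfies for some $\rho\ge1$ and all $x$
$$\mathbb E_\xi[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E_\xi\big[\|\nabla f(x,\xi)\|^2\big]\le\rho\|\nabla f(x)\|^2.$$

## 3 How to Analyze Continuized Nesterov Without Stochastic Calculus

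### 3.1 The Process and the Algorithm

Fix $\gamma,\gamma',\eta'>0$ and $\eta\ge0$. The state $u=(x,z)$ evolves by two operations. The first is the flow $\Phi_s$ of

$$\dot x=\eta(z-x),\qquad\dot z=\eta'(x-z).\tag{1}$$

The second is the gradient step

$$J_\xi(x,z):=\big(x-\gamma\nabla f(x,\xi),\ z-\gamma'\nabla f(x,\xi)\big).$$

Let $T_0=0$, let the increments $T_{k+1}-T_k$ be exponential with parameter $1$, and let $\xi_k\sim\mathcal P$. The increments and the $\xi_k$ are all independent. The process $u_t=(x_t,z_t)$ starts from a deterministic point with $z_0=x_0$. It follows (1) on each interval $[T_k,T_{k+1})$, and $J_{\xi_{k+1}}$ is applied at time $T_{k+1}$.

Under (1), the difference $z-x$ decays like $e^{-(\eta+\eta')s}$. With $h_k:=(1-e^{-(\eta+\eta')(T_{k+1}-T_k)})/(\eta+\eta')$, the iterates $(\tilde x_k,\tilde z_k):=u_{T_k}$ therefore satisfy

$$\begin{cases}\tilde y_k=\tilde x_k+\eta h_k(\tilde z_k-\tilde x_k),\\ \tilde x_{k+1}=\tilde y_k-\gamma\nabla f(\tilde y_k,\xi_{k+1}),\\ \tilde z_{k+1}=\tilde z_k+\eta'h_k(\tilde x_k-\tilde z_k)-\gamma'\nabla f(\tilde y_k,\xi_{k+1}).\end{cases}\tag{CNA}$$

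Substituting $\tilde x_k-\tilde z_k=(\tilde y_k-\tilde z_k)/(1-\eta h_k)$ in the last line gives the form used by Hermant et al. (2025).

### 3.2 Lyapunov Analysis by Integration by Parts

For a locally Lipschitz function $V:\mathbb R^{2d}\to\mathbb R$, set

$$\mathcal AV:=\dot V+\mathbb E_\xi[V\circ J_\xi]-V,$$

where $\dot V$ is the time derivative along (1). Inequalities involving $\mathcal AV$ are meant to hold along every solution of (1), at almost every time.

**Proposition 2.** *Let $V\ge0$ be locally Lipschitz, with $\mathcal AV\le-\beta V$. If $T$ is a deterministic time $t\ge0$ or one of the times $T_k$, then*
$$\mathbb E\big[e^{\beta T}V(u_T)\big]\le V(u_0).$$

**Proof.** For every state $u$ and almost every $s$, the hypothesis reads

$$e^{(\beta-1)s}\,\mathbb E_\xi[V(J_\xi\Phi_su)]\le-\frac{d}{ds}\Big(e^{(\beta-1)s}V(\Phi_su)\Big).$$

Integrating over $[0,t]$ gives

$$\int_0^te^{-s}\,e^{\beta s}\,\mathbb E_\xi[V(J_\xi\Phi_su)]\,ds+e^{-t}\,e^{\beta t}V(\Phi_tu)\le V(u).\tag{2}$$

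Put $Y_t:=e^{\beta t}V(u_t)$. The left side of (2) is $\mathbb E[Y_{t\wedge T_1}]$ for the process started at $u$, split according to whether $T_1\le t$ or $T_1>t$.

Now condition on $(T_i,\xi_i)_{i\le k}$. If $T_k<t$, apply (2) with state $u_{T_k}$ and horizon $t-T_k$. Otherwise $Y_{t\wedge T_{k+1}}=Y_{t\wedge T_k}$. Hence

$$\mathbb E[Y_{t\wedge T_{k+1}}]\le\mathbb E[Y_{t\wedge T_k}]\le\dots\le V(u_0).$$

Almost surely, the $T_k$ are finite and tend to infinity. Fatou's lemma, as $k\to\infty$ or as $t\to\infty$, gives the two claims. ∎

Conditioning on the first jump is classical for piecewise deterministic processes (Davis, 1984). The same integration by parts underlies the exponential scaling of Zhang and Cutkosky (2024, Lemma 3.1).

## 4 Improved Factor in Convergence Rate and Trajectory-Wise Guarantees

From now on, $T$ is either a deterministic time or one of the $T_k$. Since $x_{T_k}=\tilde x_k$, each theorem covers both the process and the algorithm.

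### 4.1 Improved Factor in Convergence Rate

**Theorem 3.** *Suppose that $\mathcal X^*$ is a singleton, or that $\kappa<1-\tau/2$. Let $\kappa^{1/4}\le\varepsilon<1$ and*

$$\gamma=\frac1{\rho L},\qquad\gamma'=\frac1\rho\sqrt{\frac{2-\tau}{2\mu L}},\qquad\eta=\frac1\rho\sqrt{\frac{2\kappa}{2-\tau}},\qquad\eta'=\frac{(1-\varepsilon)\tau}{2}\,\eta.$$

*Then, with $\beta:=\frac{(1-\varepsilon)\tau}{\rho}\sqrt{\frac{2\kappa}{2-\tau}}$,*

$$\mathbb E\big[e^{\beta T}(f(x_T)-f^*)\big]\le\frac1\varepsilon\Big(f(x_0)-f^*+\mu\operatorname{dist}(x_0,\mathcal X^*)^2\Big).$$

The proof is in Section 6.2.

**Comments.** The singleton case is exactly Theorem 10 ($T=t$) and Theorem 11 ($T=T_k$) of Hermant et al. (2025). Their Remark 21 asks whether the negative term can also improve the rate when there are several minimizers. The second case shows that it does, by the same factor.

### 4.2 Convergence with High Probability and Almost Surely

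The trajectory-wise guarantees of Hermant et al. (2025, Propositions 14 and 16) depend only on the bound in expectation. They therefore apply to Theorem 3 and to Theorem 6 below. Appendix B gives a short proof.

**Corollary 4.** *Suppose that $\mathbb E[e^{\beta T_k}F(\tilde x_k)]\le K$ for all $k$, with $\beta,K>0$. Let $c_0>1$ and $c_1\in(0,1)$. For each $k$, we have $F(\tilde x_k)\le c_0Ke^{-c_1\beta k}$ with probability at least $1-1/c_0-e^{-(c_1-1-\log c_1)k}$. Moreover, $F(\tilde x_k)=o(e^{-c_1\beta k})$ almost surely.*

## 5 A Lyapunov Function for Arbitrary Sets of Minimizers

### 5.1 A Technical Challenge: the Nearest Minimizer Moves

With a unique minimizer, the Lyapunov function contains $\ell_{x^*}(z)$. The obvious substitute is $\ell_\pi(z)$, with $\pi$ nearest to $x$, but $\pi$ changes at each gradient step.

To avoid this, set $q:=\gamma/\gamma'$. A gradient step leaves $x-qz$ fixed, so it changes $\ell_p(z)-\ell_p(x)/q$ by an amount that **does not depend on $p$**. We can therefore maximize over $p$ without creating an error term. Define

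$$R(x,z):=\max_{p\in\mathcal X^*}\Big\{\ell_p(z)-\frac{\ell_p(x)}q\Big\},\qquad N(x,z):=R(x,z)+\frac{D(x)}q.\tag{3}$$

If $\mathcal X^*=\{x^*\}$, then $N(x,z)=\ell_{x^*}(z)$.

**Lemma 5.** *Suppose that $\mathcal X^*$ is a singleton or that $q<1$. Then the maximum in (3) is attained and $R$ is locally Lipschitz. If $p$ attains it and $\pi$ is a nearest minimizer to $x$, then*

$$\ell_\pi(z)-\ell_\pi(x)\ \le\ N(x,z)-D(x)\ \le\ \ell_p(z)-\ell_p(x).\tag{4}$$

*In particular, $N\ge0$ and $N(x,x)=D(x)$.*

**Proof.** The singleton case is immediate, with equalities in (4). Let $q<1$ and $w:=(x-qz)/(1-q)$. Completing the square in $p$ gives

$$\ell_p(z)-\frac{\ell_p(x)}q=\frac{\|z-x\|^2}{2(1-q)}-\frac{1-q}q\,\ell_p(w).$$

The maximum is thus attained at any nearest minimizer to $w$, and $R$ is locally Lipschitz because $D$ is. Testing the maximum with $\pi$ gives $N\ge\ell_\pi(z)$, which is the left inequality in (4). For the right one, $\ell_p(x)\ge D(x)$ and $q<1$ give

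$$N=\ell_p(z)-\frac{\ell_p(x)-D(x)}q\le\ell_p(z)-\ell_p(x)+D(x).\qquad∎$$

With $m:=\eta/\gamma'$ and a parameter $\sigma\ge0$, our Lyapunov function is

$$V:=F+m(N-\sigma D).\tag{5}$$

For a unique minimizer, (5) is the function that Hermant et al. (2025) adapted from Aujol et al. (2022). For an affine $\mathcal X^*$, the term $N$ is a quadratic form with different weights on tangential and normal directions, in the spirit of Gupta and Wojtowytsch (2025). The new ingredient is its extension (3) to arbitrary sets.

### 5.2 Convergence Result

**Theorem 6.** *Let $\kappa<1$, $\alpha\in[0,1]$ and*

$$\gamma=\frac1{\rho L},\qquad\gamma'=\frac1{\rho\sqrt{\mu L}},\qquad\eta=\frac{\alpha\sqrt\kappa}\rho,\qquad\eta'=\frac{\tau\sqrt\kappa}\rho.$$

*Then*

$$\mathbb E\big[e^{\tau\eta T}(f(x_T)-f^*)\big]\le f(x_0)-f^*+\frac{\alpha\mu}2\operatorname{dist}(x_0,\mathcal X^*)^2.$$

The proof is in Section 6.3.

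**Comments.** Theorem 20 of Hermant et al. (2025) follows by taking

$$\tau=1,\qquad T=T_k,\qquad\alpha=1-\frac{1+\sqrt{1+4\rho}}2\,\kappa^{1/4}.$$

Their bound has $\alpha\mu$ in place of $\alpha\mu/2$. The range of $\kappa$ indicated after their statement is $\alpha>0$, which implies $\kappa<1$. This restriction is needed, since for $\alpha<0$ their bound fails at $k=0$ whenever $x_0\notin\mathcal X^*$. Theorem 6 also allows $\alpha=1$, which gives the full rate of Wang and Wibisono (2023) with no assumption on the shape of $\mathcal X^*$.

## 6 Convergence Proofs

### 6.1 Decrease of the Lyapunov Function

Both theorems follow from the next inequality. For a unique minimizer, one may read its proof with $p=\pi=x^*$, and every function involved is then differentiable.

**Lemma 7.** *Suppose that $\mathcal X^*$ is a singleton or that $q<1$. Let $\gamma=1/(\rho L)$ and $\rho\eta\le q$. Let $\sigma\ge0$ satisfy $\sigma\eta\le\eta'$ and $\nu:=1-\sigma q\ge0$. Then*

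$$\mathcal AV\le-\nu\tau\eta\,(F+\mu D)-m(\eta'+\sigma\eta)(N-D).\tag{6}$$

**Proof.** By (3), we have $V=F+m\big(R+\frac\nu qD\big)$. At the current state $(x,z)$, choose $p$ and $\pi$ as in Lemma 5.

**Flow.** Put $W:=\frac12\|z-x\|^2$. For a fixed point $a$, put $\delta_a:=\ell_a(z)-\ell_a(x)$. Along (1),

$$\frac d{ds}\ell_a(x)=\eta\langle x-a,z-x\rangle=\eta(\delta_a-W),\qquad\frac d{ds}\ell_a(z)=\eta'\langle z-a,x-z\rangle=-\eta'(\delta_a+W).$$

The functions $R$ and $D$ are locally Lipschitz, hence differentiable at almost every time. At such a time, they can be differentiated with $p$ and $\pi$ held fixed. Indeed, the difference between each function and its frozen version has an extremum at that time. Therefore

$$\begin{aligned}\dot R+\frac\nu q\dot D&=-\eta'(\delta_p+W)-\frac\eta q(\delta_p-W)+\frac{\nu\eta}q(\delta_\pi-W)\\&\le-(\eta'+\sigma\eta)(N-D)-(\eta'-\sigma\eta)W,\end{aligned}$$

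where we used $\delta_\pi\le N-D\le\delta_p$ from (4), and $(1-\nu)/q=\sigma$. The last term is non-positive, so

$$\dot V\le\eta\langle\nabla f(x),z-x\rangle-m(\eta'+\sigma\eta)(N-D).\tag{7}$$

**Gradient step.** Put $g:=\nabla f(x,\xi)$. Expanding the squares and using $\gamma/q=\gamma'$, every term of the maximum in (3) changes by the same amount. Hence

$$R\circ J_\xi-R=-\gamma'\langle g,z-x\rangle+\frac{\gamma'(\gamma'-\gamma)}2\|g\|^2.$$

Since $D(x-\gamma g)\le\ell_\pi(x-\gamma g)$ and $0\le\nu\le1$,

$$\frac\nu q\big(D(x-\gamma g)-D(x)\big)\le-\nu\gamma'\langle g,x-\pi\rangle+\frac{\gamma\gamma'}2\|g\|^2.$$

Together with Assumption 1 and $m\gamma'=\eta$, these give

$$V\circ J_\xi-V\le-\eta\langle g,z-x\rangle-\nu\eta\langle g,x-\pi\rangle-\gamma\langle\nabla f(x),g\rangle+\frac{L\gamma^2+\eta\gamma'}2\|g\|^2.$$

We have $\rho L\gamma^2=\gamma$ and $\rho\eta\gamma'\le\gamma$. By Assumption 3, the sum of the last two terms therefore has non-positive expectation. Assumption 2 then yields

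$$\mathbb E_\xi[V\circ J_\xi]-V\le-\eta\langle\nabla f(x),z-x\rangle-\nu\tau\eta\,(F+\mu D).\tag{8}$$

Adding (7) and (8) gives (6). ∎

### 6.2 Proof of Theorem 3

Here $m=2\mu/(2-\tau)$ and $q=\rho\eta=\sqrt{2\kappa/(2-\tau)}$, so $q<1$ when $\kappa<1-\tau/2$. Choose $\sigma:=\eta'/\eta=(1-\varepsilon)\tau/2$. Then $\eta'+\sigma\eta=(1-\varepsilon)\tau\eta=\beta$ and $\sigma q\le q/2\le\sqrt\kappa\le\varepsilon^2$. Lemma 7 thus applies, and

$$\nu\tau\eta\ge(1-\varepsilon^2)\tau\eta=(1+\varepsilon)\beta,\qquad m(1-\sigma)=\Big(1+\frac{\varepsilon\tau}{2-\tau}\Big)\mu\le(1+\varepsilon)\mu.$$

Inserting these two bounds in (6) gives

$$\mathcal AV\le-\beta\big(F+m(1-\sigma)D\big)-\beta m(N-D)=-\beta V.$$

By Lemma 1, $m\sigma D=(1-\varepsilon)cD\le(1-\varepsilon)F$. As $N\ge0$, it follows that $V\ge\varepsilon F\ge0$. Finally,

$$V(x_0,x_0)=F(x_0)+m(1-\sigma)D(x_0)\le F(x_0)+2\mu D(x_0).$$

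Proposition 2 gives the result. ∎

### 6.3 Proof of Theorem 6

Here $q=\sqrt\kappa<1$, $\rho\eta=\alpha q\le q$, $m=\alpha\mu\le\mu$ and $m\eta'=\tau\eta\mu$. Choose $\sigma=0$, so that $V=F+mN\ge F$. Lemma 7 gives

$$\mathcal AV\le-\tau\eta(F+\mu D)-\tau\eta\mu(N-D)=-\tau\eta(F+\mu N)\le-\tau\eta V.$$

Since $V(x_0,x_0)=F(x_0)+\alpha\mu D(x_0)$, Proposition 2 gives the result. ∎

## Appendix A. An Example with a Non-Convex Set of Minimizers

Let $b:\mathbb R^2\to\mathbb R$ be smooth and compactly supported, with $b(0)\ne0$ and $\|\nabla b\|\le1/9$. For $x=(x_1,x_2)$, set $\phi(x):=x_2-b(x)$ and $f:=\phi^2/2$. The Hessian of $f$ is bounded, so Assumption 1 holds. The set $\mathcal X^*=\{\phi=0\}$ contains $(\pm r,0)$ for large $r$ but not the origin, so it is not convex.

Let $\pi$ be a nearest minimizer to $x$. Since $\partial_2\phi\ge8/9$, we have $\|x-\pi\|\le\frac98|\phi(x)|$. The mean value theorem gives

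$$\big|\langle\nabla\phi(x),x-\pi\rangle-\phi(x)\big|\le\tfrac29\|x-\pi\|\le\tfrac14|\phi(x)|.$$

Hence $\langle\nabla f(x),x-\pi\rangle\ge\frac34\phi(x)^2\ge F(x)+\frac{32}{81}D(x)$. This is Assumption 2 with $\tau=1$ and $\mu=32/81$.

## Appendix B. Proof of Corollary 4

Markov's inequality gives $\mathbb P(e^{\beta T_k}F(\tilde x_k)>c_0K)\le1/c_0$. With $\lambda:=1/c_1-1$, it also gives

$$\mathbb P(T_k\le c_1k)\le e^{\lambda c_1k}\,\mathbb E[e^{-\lambda T_k}]=e^{\lambda c_1k}(1+\lambda)^{-k}=e^{-(c_1-1-\log c_1)k}.$$

A union bound proves the first claim. For the second, the series $\sum_{k\ge1}k^{-2}e^{\beta T_k}F(\tilde x_k)$ has finite expectation. Thus $F(\tilde x_k)=o(k^2e^{-\beta T_k})$ almost surely, and $T_k/k\to1$ by the strong law of large numbers. ∎

## References

J.-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM Journal on Optimization*, 32(3), 2022.

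M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. *Journal of the Royal Statistical Society, Series B*, 46(3), 1984.

M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. *ICLR*, 2025. arXiv:2410.08395.

J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, and A. Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533, 2025.

O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

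I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, and A. Gasnikov. Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle. arXiv:2611.04597, 2026.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.

J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023. arXiv:2302.07851.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024. arXiv:2405.09742.
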